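# APPROXIMATION ALGORITHMS WITH ABSOLUTE ERROR ONE FOR SOME MAXIMIN CLUSTERING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the choice of disjoint clusters in a finite Euclidean point set so that the smallest cluster is as large as possible, while the sum of distances from each cluster to its center stays within a given bound. The centers are fixed points, points of the input, or centroids. For two clusters, Khandeev and Neshchadim obtained 1/2-approximation algorithms, which handle centroids only on the line. For any fixed number of clusters, we give polynomial algorithms that miss the optimum by at most one point, which is best possible unless P = NP. The dimension is arbitrary in the first two cases and is any constant in the third. For fixed centers, the running time is linear. We also reach the ratio 1 − ε within the time bounds of the 1/2-approximation algorithms, using randomization in the second case. For centroids in unbounded dimension, we construct a polynomial-time approximation scheme and prove that absolute error $N^{1-\delta}$ is NP-hard to achieve on $N$ points.

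**Keywords:** Euclidean space, clustering, max-min problem, bounded scatter, absolute error, approximation scheme.

**MSC:** 90C27, 68W25.

## 1. INTRODUCTION

This paper concerns the search for several large, disjoint and homogeneous groups in data that may contain outliers. A group counts as homogeneous if the total distance from its elements to its center is at most a given threshold. Three ways of defining the center lead to three problems, each NP-hard already on the line.

Khandeev and Neshchadim [1] gave fast 1/2-approximation algorithms for these problems. They raised the questions of faster algorithms, better accuracy, and more than two clusters. Our aim is to determine the accuracy attainable in polynomial time, and to obtain it at low computational cost.

## 2. PROBLEM STATEMENTS AND KNOWN RESULTS

Points are distinguished by their indices and may coincide. The norm is Euclidean.

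**Definition 1.** *For a finite non-empty $\mathcal C\subset\mathbb R^d$ and $z\in\mathbb R^d$, put*
$$F(\mathcal C,z)=\sum_{y\in\mathcal C}\|y-z\|,\qquad \bar y(\mathcal C)=\frac1{|\mathcal C|}\sum_{y\in\mathcal C}y,\qquad f(\mathcal C)=F(\mathcal C,\bar y(\mathcal C)).$$
*We call $F$ and $f$ scatters. The empty set has scatter zero.*

**Problem BSD-CLUSTER.** *Given* $\mathcal Y=\{y_1,\dots,y_N\}\subset\mathbb R^d$ and $A\ge0$. *Find* disjoint $\mathcal C_1,\dots,\mathcal C_k\subseteq\mathcal Y$ that maximize the *value* $\min_i|\mathcal C_i|$ subject to
$$F(\mathcal C_i,c_i)\le A,\qquad i=1,\dots,k.$$

As in [1], there are three cases:

- *fixed centers:* the $c_i$ are given points $z_i$;
- *centers from the input set:* the $c_i$ are to be chosen in $\mathcal Y$, and may coincide;
- *geometric centers:* $c_i=\bar y(\mathcal C_i)$.

Throughout, $k\ge2$ is a constant, $N\ge k$, and $\varepsilon\in(0,1)$. The optimal value is denoted by $M^*$. We allow empty clusters, so $M^*=0$ means that no solution with non-empty clusters exists. Arithmetic operations on reals, including square roots, have unit cost.

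For $k=2$, all three cases are NP-hard even when $d=1$ [2]. Analogs with squared distances were studied in [3]. The ratio 1/2 for $k=2$ was first obtained in [4]. In [1], the running times were reduced to $\mathcal O(N(d+\log N))$, $\mathcal O(N^2(d+\log N))$ and $\mathcal O(N\log N)$, respectively, the last for $d=1$ only. The same authors gave constant-factor algorithms for several clusters [5] and pseudo-polynomial algorithms for problems of this family [6]. We know of no earlier polynomial algorithm with a ratio above 1/2.

We prove the following.

**Theorem 2.**

1. *For fixed centers, a solution of value at least $M^*-1$ can be found in time $\mathcal O(Nd)$. For fixed $\varepsilon$, so can a $(1-\varepsilon)$-approximate solution.*
2. *For centers from the input set, value at least $M^*-1$ can be reached in time $\mathcal O(N^2d+N^kM^*)$. For $k=2$ and fixed $\varepsilon$, a randomized algorithm reaches the ratio $1-\varepsilon$ in time $\mathcal O(N^2(d+\log N))$ with probability at least $1-1/N$.*
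3. *For geometric centers and any fixed $d$, value at least $M^*-1$ can be reached in polynomial time. For fixed $\varepsilon$, the ratio $1-\varepsilon$ can be reached in time $\mathcal O(N\log N)$.*
4. *For geometric centers and arbitrary $d$, the ratio $1-\varepsilon$ can be reached in time $dN^{\mathcal O(1/\varepsilon^4)}$. Unless P = NP, no polynomial algorithm guarantees value $M^*-N^{1-\delta}$ for any fixed $\delta\in(0,1)$.*

By [2], the error one in parts 1–3 cannot be removed unless P = NP, even for $k=2$ and $d=1$. A solution of value 1, when it exists, is easy to find: use Proposition 3 for fixed centers and singletons otherwise. So for $M^*\ge1$ the guarantee is in fact $\max(1,M^*-1)$, which is never below the guarantee $\lceil M^*/2\rceil$ of [1].

Section 3 treats a generalization with additive costs, combining a linear-time algorithm of Zemel [7] with the rounding of Shmoys and Tardos [8]. Sections 4 and 5 apply it to the first two cases. Section 6 deals with geometric centers, where the scatter is not additive and our main tool is an inequality on deleting the farthest point. Section 7 proves the lower bound.

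## 3. GENERALIZED PROBLEM

**Problem ASSIGN.** *Given* a non-negative $k\times n$ matrix $(a_{ij})$ and $A\ge0$. *Find* disjoint sets of columns $J_1,\dots,J_k$ that maximize $\min_i|J_i|$ subject to $\sum_{j\in J_i}a_{ij}\le A$ for all $i$.

**Proposition 3.** *Let $R_i$ consist of the $\min(n,km)$ cheapest columns in row $i$. If a solution of value $M\le m$ exists, then there is one with $|J_i|=M$ and $J_i\subseteq R_i$ for all $i$.*

*Proof.* Shrink every $J_i$ to $M$ elements. If $J_i$ contains a column outside $R_i$, then $|R_i|=km$ and at most $kM-1$ columns of $R_i$ are in use. Replace that column by an unused one from $R_i$, and repeat. No cost increases. □

In particular, for constant $m$, selection followed by exhaustive search finds a solution of value $m$, or shows that none exists, in time $\mathcal O(n)$.

The optimum of ASSIGN is at most $\lfloor\lambda\rfloor$, where
$$\lambda=\max\Big\{t:\ \sum_jx_{ij}\ge t,\ \ \sum_ja_{ij}x_{ij}\le A\ \ \forall i;\quad \sum_ix_{ij}\le1\ \ \forall j;\quad x\ge0\Big\}.\tag{1}$$

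We use the following result of Zemel [7] on the multidimensional linear multiple-choice knapsack problem. *Suppose that the variables of a linear program are non-negative and are partitioned into groups, each summing to one, and that the number of other constraints is fixed. Then the program can be solved in time linear in the number of variables.*

Program (1) can be put in this form. Scaling rows down allows us to require equal row sums, which eliminates $t$. Then we add a slack variable to each column.

Each column of $x$ lies in the simplex $\{\xi\in\mathbb R^k:\xi\ge0,\ \sum_i\xi_i\le1\}$. Call the column *split* if it is not a vertex of this simplex.

> **Algorithm $\mathcal A_1$**
>
> 1. Solve (1), and scale the rows of $x$ so that each sums to $\lfloor\lambda\rfloor$.
> 2. Keeping all sums $\sum_jx_{ij}$ and $\sum_ja_{ij}x_{ij}$ unchanged, modify $x$ so that at most $2k$ columns are split. Put $J_i=\{j:x_{ij}=1\}$.
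> 3. Let $m_i$ be the mass of row $i$ on the split columns; it is an integer. Lay these entries along $[0,m_i]$ as segments of length $x_{ij}$, in non-decreasing order of $a_{ij}$. Cut the interval into $m_i$ unit *slots*.
> 4. Match the slots of all rows to distinct columns, each having positive mass in its slot. Add to $J_i$ the columns matched to all slots of row $i$ except the last.

**Proposition 4.** *Algorithm $\mathcal A_1$ finds a solution of value at least $\lfloor\lambda\rfloor-1$ in time $\mathcal O(n)$.*

*Proof.* To perform Step 2, take any $2k+1$ split columns. Each can be moved in both directions along some line within the minimal face containing it. Some non-trivial linear combination of these $2k+1$ moves preserves the $2k$ sums. Follow it until a column reaches a face of lower dimension. This takes constant time and can happen at most $kn$ times.

Each slot has mass one, and each column has total mass at most one. Hence Hall's condition holds, and the matching in Step 4 exists. Steps 3 and 4 involve only a constant number of columns.

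For $s<m_i$, the column matched to slot $s$ of row $i$ costs no more than any column present in slot $s+1$. So it costs no more than the fractional cost of slot $s+1$. Summing over $s$ gives $\sum_{j\in J_i}a_{ij}\le\sum_ja_{ij}x_{ij}\le A$. At most one slot per row is dropped, so $|J_i|\ge\lfloor\lambda\rfloor-1$. □

## 4. ALGORITHM FOR THE PROBLEM WITH FIXED CENTERS

**Proposition 5.** *For fixed centers, value at least $M^*-1$ can be reached in time $\mathcal O(Nd)$. For fixed $\varepsilon$, so can the ratio $1-\varepsilon$.*

*Proof.* Apply $\mathcal A_1$ to $a_{ij}=\|y_j-z_i\|$. The value obtained is at least $\lfloor\lambda\rfloor-1\ge M^*-1$. If $\lfloor\lambda\rfloor\ge1/\varepsilon$, it is also at least $(1-\varepsilon)M^*$. Otherwise $M^*<1/\varepsilon$, and Proposition 3 gives an optimal solution in linear time. □

## 5. ALGORITHMS FOR THE PROBLEM WITH CENTERS FROM THE INPUT SET

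### 5.1. Algorithm with absolute error one

Let $m$ be the largest size of a single cluster $\mathcal C$ with $F(\mathcal C,u)\le A$ for some $u\in\mathcal Y$. Splitting such a cluster into $k$ parts shows that
$$\max(1,\lfloor m/k\rfloor)\le M^*\le m.\tag{2}$$
Let $R_u$ consist of the $\min(N,km)$ points nearest to $u$. All distances, the number $m$ and all sets $R_u$ can be computed in time $\mathcal O(N^2d)$, using repeated median selection for each $u$.

For $u_1,\dots,u_k\in\mathcal Y$, let $I(u_1,\dots,u_k)$ be the instance of ASSIGN with columns $R_{u_1}\cup\dots\cup R_{u_k}$ and costs $\|y_j-u_i\|$.

**Proposition 6.** *For centers from the input set, value at least $M^*-1$ can be reached in time $\mathcal O(N^2d+N^kM^*)$.*

*Proof.* By Proposition 3, $M^*$ is the largest optimum among these $N^k$ instances. By (2), each has $\mathcal O(M^*)$ columns. Apply $\mathcal A_1$ to all of them and keep the best solution. □

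### 5.2. Fast approximation scheme

Let $k=2$. Then (2) gives $m\le3M^*$. We compare the pairs of centers on a random sample.

> **Algorithm $\mathcal A_2$**
>
> 1. Put $\eta=\varepsilon/7$ and $p=45\ln N/(\eta^2m)$. If $m<3/\varepsilon$, solve all instances $I(u,v)$ exhaustively and return the best solution. Otherwise, if $p\ge1$, return the solution of Proposition 6.
> 2. Form $S$ by taking each point independently with probability $p$. If $|R_u\cap S|>3pm$ for some $u$, return two singletons.
> 3. For each pair $(u,v)$, compute the value $\hat\lambda(u,v)$ of (1) for the columns of $I(u,v)$ lying in $S$, with the bound $pA$.
> 4. Apply $\mathcal A_1$ to $I(u,v)$ for a pair maximizing $\hat\lambda$.

**Proposition 7.** *For fixed $\varepsilon$, Algorithm $\mathcal A_2$ runs in time $\mathcal O(N^2(d+\log N))$. Its output is always feasible, and is $(1-\varepsilon)$-approximate with probability at least $1-1/N$.*

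*Proof.* Every instance solved in Steps 1 and 3 has $\mathcal O(\eta^{-2}\log N)$ columns, which gives the running time. Feasibility is clear. A solution returned at Step 1 is either optimal, or has error at most one while $M^*\ge1/\varepsilon$. So assume that Step 2 is reached.

For any weights $w_j\in[0,1]$ with sum at most $4m$, Bernstein's inequality shows that
$$\Big|\sum_{y_j\in S}w_j-p\sum_jw_j\Big|\le\eta pm\tag{3}$$
fails with probability at most $2e^{-\eta^2pm/9}=2N^{-5}$. We use (3) for at most $N^2+2N$ weight vectors, all chosen independently of $S$. These inequalities hold simultaneously with probability at least $1-1/N$. The first $N$ vectors are the indicators of the sets $R_u$, so the algorithm does not stop at Step 2.

*Upper bound on $\hat\lambda$.* Let $\lambda(u,v)$ be the value of (1) for $I(u,v)$. By duality, it is the minimum of $A(\beta_1+\beta_2)+\sum_j\gamma_j$ over non-negative $\alpha,\beta,\gamma$ with
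$$\alpha_1+\alpha_2=1,\qquad \gamma_j\ge\alpha_i-\beta_ia_{ij}.$$
Fix an optimal dual solution. It has $\gamma_j\le1$, and there are at most $4m$ columns. Its restriction to $S$ is dual feasible for the sampled program. Hence (3) with $w=\gamma$ gives
$$\hat\lambda(u,v)\le p(\lambda(u,v)+\eta m).$$

*Lower bound on $\hat\lambda$.* Fix optimal centers $u_i$ and clusters $\mathcal C_i\subseteq R_{u_i}$ of size $M^*$. By (3), for each $s\le M^*$, at least $p(s-\eta m)$ of the $s$ points of $\mathcal C_i$ nearest to $u_i$ are sampled. In row $i$, place mass $t=p(M^*-\eta m)$ on $\mathcal C_i\cap S$, filling the nearest points first, each up to mass one.

Let $s_i(\tau)$ be the number of points of $\mathcal C_i$ within distance $\tau$ of $u_i$. The mass placed farther away than $\tau$ is at most
$$t-p(s_i(\tau)-\eta m)=p(M^*-s_i(\tau)).$$
Integration over $\tau\ge0$ bounds the cost of row $i$ by $pF(\mathcal C_i,u_i)\le pA$. Thus $\hat\lambda(u_1,u_2)\ge t$.

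The pair chosen at Step 4 therefore has $\lambda(u,v)\ge M^*-2\eta m\ge(1-6\eta)M^*$. Since $p<1$, we have $\eta M^*\ge\eta m/3\ge2$. The output has value at least $\lambda(u,v)-2\ge(1-7\eta)M^*$. □

## 6. ALGORITHMS FOR THE PROBLEM WITH GEOMETRIC CENTERS

If $A=0$, each cluster consists of coinciding points, and the problem is solved by sorting and counting. We assume $A>0$.

### 6.1. Properties of the scatter of one cluster

**Proposition 8.** *Let $\mathcal C$ be non-empty.*

1. *For every $z$, we have $|f(\mathcal C)-F(\mathcal C,z)|\le|\mathcal C|\,\|\bar y(\mathcal C)-z\|=\big\|\sum_{y\in\mathcal C}(y-z)\big\|$.*
2. *Moving every point by at most $\delta$ changes $f(\mathcal C)$ by at most $2\delta|\mathcal C|$.*
3. *For $y\in\mathcal C$, we have $0\le f(\mathcal C)-f(\mathcal C\setminus\{y\})\le2\|y-\bar y(\mathcal C)\|$.*

*Proof.* Parts 1 and 2 follow from the triangle inequality; in part 2, the centroid also moves by at most $\delta$. Part 3 is trivial for $|\mathcal C|=1$. Otherwise, apply part 1 to $\mathcal C\setminus\{y\}$ and $z=\bar y(\mathcal C)$ to obtain
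$$\big|f(\mathcal C\setminus\{y\})-f(\mathcal C)+\|y-z\|\big|\le\|y-z\|.\qquad\square$$

So $f$ is monotone under inclusion. However, the shift of the centroid can cancel almost all of the gain from deleting a point. The next statement shows that deleting a farthest point always gains a proportional share.

**Proposition 9.** *Let $|\mathcal C|=n\ge2$, and let $v\in\mathcal C$ be farthest from $\bar y(\mathcal C)$. Then*
$$f(\mathcal C\setminus\{v\})\le\Big(1-\frac1n\Big)f(\mathcal C).$$

*Proof.* Place the origin at $\bar y(\mathcal C)$. We may assume $R=\|v\|>0$. Put $t=v/(n-1)$ and $b=\|t\|$. The centroid of $\mathcal C\setminus\{v\}$ is $-t$. For every $y\in\mathcal C$,
$$(\|y\|+b)^2-\|y+t\|^2=2\big(b\|y\|-\langle y,t\rangle\big)\ge0,$$
$$\|y\|+b+\|y+t\|\le2(R+b)=2nb.$$
Consequently,
$$\|y\|+b-\|y+t\|\ge\frac{b\|y\|-\langle y,t\rangle}{nb}.$$
Sum this over $y\in\mathcal C\setminus\{v\}$. Since $(n-1)b=R$, the left side becomes $f(\mathcal C)-f(\mathcal C\setminus\{v\})$. Since these points sum to $-v$, the right side becomes
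$$\frac{b(f(\mathcal C)-R)+bR}{nb}=\frac{f(\mathcal C)}n.\qquad\square$$

By *trimming* we mean repeatedly deleting a point farthest from the current centroid. By Proposition 9, trimming $\mathcal C$ to a subset $\mathcal C'$ gives
$$f(\mathcal C')\le\frac{|\mathcal C'|}{|\mathcal C|}\,f(\mathcal C).\tag{4}$$

### 6.2. Algorithm with absolute error one in fixed dimension

By (4), exceeding the scatter bound by a factor of $1+1/M^*$ costs only one point. This precision can be reached by dynamic programming on rounded data, a classical technique for knapsack problems [9].

Put $h=A/(4dN^2)$, and let
$$Z=\{y+h\xi:\ y\in\mathcal Y,\ \xi\in\mathbb Z^d,\ \|h\xi\|\le2A\}.$$
For a cluster $\mathcal C$ lying within distance $2A$ of $z\in Z$, define its *signature*
$$\sigma_z(\mathcal C)=\sum_{y\in\mathcal C}\Big(1,\ \Big\lfloor\frac{\|y-z\|}h\Big\rfloor,\ \Big\lfloor\frac{y-z}h\Big\rfloor\Big)\in\mathbb Z^{d+2},$$
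where a vector is rounded coordinatewise.

> **Algorithm $\mathcal A_3$**
>
> 1. For each $(z_1,\dots,z_k)\in Z^k$, scan the points in order, starting from $k$ empty clusters. Extend each stored tuple of clusters in all ways: skip the current point, or add it to one cluster $i$ whose $z_i$ is within distance $2A$ of it. Keep one tuple for each resulting value of $(\sigma_{z_1}(\mathcal C_1),\dots,\sigma_{z_k}(\mathcal C_k))$.
> 2. In each final tuple, trim every cluster until its scatter is at most $A$. Return the best solution.

**Proposition 10.** *For fixed $d$, Algorithm $\mathcal A_3$ finds a solution of value at least $M^*-1$ in time $N^{\mathcal O(kd)}$.*

*Proof.* We have $|Z|=N^{\mathcal O(d)}$, and each coordinate of a signature is $\mathcal O(dN^3)$ in absolute value. This gives the running time. By induction on the number of points scanned, every attainable tuple of signatures has a stored representative.

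Take optimal clusters $\mathcal C_i^*$ of size $M=M^*$. Every point of $\mathcal C_i^*$ is within $A$ of its centroid. So some $z_i\in Z$ satisfies $\|z_i-\bar y(\mathcal C_i^*)\|\le hd$, and $\mathcal C_i^*$ lies within $2A$ of $z_i$.

Let $(\mathcal C_i)$ be the stored tuple with the same signatures. Then $|\mathcal C_i|=M$, and
$$F(\mathcal C_i,z_i)\le F(\mathcal C_i^*,z_i)+Mh\le A+2Mhd,$$
$$\Big\|\sum_{y\in\mathcal C_i}(y-z_i)\Big\|\le Mhd+Mh\sqrt d\le2Mhd.$$
By Proposition 8, $f(\mathcal C_i)\le A+4Mhd\le(1+1/M)A$. By (4), Step 2 deletes at most one point from $\mathcal C_i$. □

### 6.3. Fast approximation scheme in fixed dimension

Let $d$ be fixed, and sort the points once along each axis. Given a width $w>0$, cover the coordinates on each axis by half-open intervals of length $w$, each starting at the smallest coordinate not yet covered. Number these intervals consecutively. Their products are called *cells*.

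A cell has diameter at most $wd$. If two points are at distance at most $Dw$, with $D$ an integer, then their interval numbers differ by at most $D$ on every axis. For constant $D$, radix sorting finds in linear time all non-empty cells and all pairs of them that are this close.

**Proposition 11.** *Let $m$ be bounded by a constant, and let $B>0$. Given $n$ points sorted along each axis, one can in time $\mathcal O(n)$ find $k$ disjoint $m$-element clusters of scatter at most $B$, or show that they do not exist.*

*Proof.* Call an $m$-element cluster admissible if its scatter is at most $B$. Take $w=B/(md)$. Any $m$ points of one cell form an admissible cluster, so we are done if some cell contains $km$ points.

Otherwise, note that an admissible cluster has diameter at most $B$. So all admissible clusters containing a given point lie in $(2md+1)^d$ cells, which together hold at most $K=km(2md+1)^d$ points. We can therefore list all admissible clusters in time $\mathcal O(n)$. Each meets at most $m2^K$ clusters of the list, itself included. If the list is longer than $km2^K$, a greedy choice gives $k$ disjoint clusters. If not, exhaustive search takes constant time. □

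Large clusters are reduced to this case by grouping points. Put $\eta=1/\lceil5/\varepsilon\rceil$ and $K=(4d/\eta^2+1)^d$.

> **Algorithm $\mathcal A_4(M)$**
>
> 1. If $M<K/\eta$, apply Proposition 11 with $m=M$ and $B=A$, and stop.
> 2. Form the cells of width $w=\eta A/(2dM)$, and put $b=\lfloor\eta M/K\rfloor$. In each cell, form as many disjoint $b$-element *bundles* as possible. Choose one point of each bundle as its representative.
> 3. Apply Proposition 11 to the representatives, with $m=\lceil(1-5\eta)M/b\rceil$ and $B=(1-\eta)A/b$. If clusters are found, replace each representative by its bundle and return the result.

**Proposition 12.** *For geometric centers and fixed $d$ and $\varepsilon$, a $(1-\varepsilon)$-approximate solution can be found in time $\mathcal O(N\log N)$.*

*Proof.* We show that $\mathcal A_4(M)$ takes linear time, that any output is feasible and has value at least $(1-5\eta)M$, and that an output is produced whenever $M\le M^*$. All three claims are clear for Step 1, so let $M\ge K/\eta$.

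Since $\eta M/(2K)\le b\le\eta M$, we have
$$(1-5\eta)M\le mb\le(1-4\eta)M,\qquad m\le2K/\eta.$$
This gives the running time and the value. A cell has diameter at most $\eta A/(2M)$. By Proposition 8, moving points within their cells changes the scatter of a cluster of size at most $M$ by at most $\eta A$. Taking $b$ copies of every point multiplies the scatter by $b$. Hence each output cluster has scatter at most $bB+\eta A=A$.

Now let $M\le M^*$, and take feasible clusters of size $M$. From each, discard the points farther than $A/(\eta M)$ from its centroid. There are at most $\eta M$ of them. The rest has diameter at most $(4d/\eta^2)w$, so it meets at most $K$ cells. Discard at most $Kb\le\eta M$ further points, so that the cluster has a multiple of $b$ points in each cell. By monotonicity, all scatters are still at most $A$.

Divide the points of each cluster in each cell into groups of $b$. Every cell has enough bundles to assign distinct representatives to all its groups. This gives disjoint sets $P_i$ of representatives with
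$$b|P_i|\ge(1-2\eta)M,\qquad bf(P_i)\le(1+\eta)A.$$
By (4), trimming $P_i$ to $m$ points leaves scatter at most
$$\frac{1-4\eta}{1-2\eta}\cdot\frac{(1+\eta)A}b\le\frac{(1-2\eta)(1+\eta)A}b\le B.$$
So Step 3 succeeds.

Finally, as in [1], we use binary search between $1$ and $\lfloor N/k\rfloor+1$. The lower end is always a value at which $\mathcal A_4$ succeeds, and the upper end always exceeds $M^*$. After $\mathcal O(\log N)$ calls the ends are adjacent, so the lower one is at least $M^*$. □

### 6.4. Approximation scheme in arbitrary dimension

Here we approximate centroids by means of small samples, as in Inaba, Katoh and Imai [10]. We then use local search to find clusters whose centroids are close to these means.

Put $\eta=1/\lceil6\sqrt{2k}/\varepsilon\rceil$. Let $Z$ now be the set of means of all sequences of $\eta^{-4}$ input points.

Consider a trial value $M$, and choose the unit of length so that $A=M$. Put $n=\lceil(1-\eta)M\rceil$. Given $z_i\in Z$ and integers $\varphi_i\in[0,2M]$, call disjoint clusters $\mathcal D_1,\dots,\mathcal D_k$ *eligible* if each $\mathcal D_i$ lies within $2/\eta$ of $z_i$. Their *residual* $\rho\in\mathbb R^{k(d+2)}$ consists of the $k$ blocks
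$$\rho_i=\sum_{y\in\mathcal D_i}\big(1,\ \|y-z_i\|,\ y-z_i\big)-(n,\varphi_i,0).$$

> **Algorithm $\mathcal A_5$**
>
> 1. Examine all solutions whose clusters have at most $96/\eta^4$ points.
> 2. For each integer $M$ with $96/\eta^4<M\le N/k$ and each choice of the $z_i$ and $\varphi_i$, start from empty clusters. While possible, add, remove or transfer one point so that the clusters stay eligible and $\|\rho\|^2$ drops by at least 1. Then trim every cluster until its scatter is at most $A$.
> 3. Return the best feasible solution found.

**Proposition 13.** *Algorithm $\mathcal A_5$ finds a $(1-\varepsilon)$-approximate solution in time $dN^{\mathcal O(1/\varepsilon^4)}$.*

*Proof.* Initially $\|\rho\|^2\le5kM^2$, so each local search makes at most $5kM^2$ moves. Together with $|Z|\le N^{1/\eta^4}$, this gives the running time. In view of Step 1, we may assume $M^*>96/\eta^4$. Consider $M=M^*$.

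Take optimal clusters of size $M$. Fewer than $\eta M$ points of each are farther than $1/\eta$ from its centroid. So they contain $n$-element subsets $\mathcal C_i$ that lie in balls of radius $1/\eta$ and satisfy $f(\mathcal C_i)\le M$.

The mean of $\eta^{-4}$ independent uniform points of $\mathcal C_i$ has expected squared distance at most $\eta^4\cdot\eta^{-2}$ from $\bar y(\mathcal C_i)$. Hence some $z_i\in Z$ in the convex hull of $\mathcal C_i$ satisfies $\|z_i-\bar y(\mathcal C_i)\|\le\eta$. Take $\varphi_i=\lfloor F(\mathcal C_i,z_i)\rfloor\le(1+\eta)M$. For this choice, the clusters $\mathcal C_i$ are eligible, and their residual $\rho^*$ satisfies
$$\|\rho^*\|^2\le k(1+\eta^2M^2).$$

Let the local search stop at clusters $\mathcal D_i$ with residual $\rho$. Then
$$\sum_i|\mathcal D_i|\le kn+\sqrt k\,\|\rho\|\le4kM.$$
So at most $5kM$ points are placed differently in $(\mathcal D_i)$ and $(\mathcal C_i)$. For such a point $y$, let $\Delta_y$ be the change in $\rho$ caused by placing $y$ as in $(\mathcal C_i)$. This move preserves eligibility. We have
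$$\sum_y\Delta_y=\rho^*-\rho,\qquad\|\Delta_y\|^2\le2(1+8/\eta^2)\le18/\eta^2.$$
Since the search has stopped, $-2\langle\rho,\Delta_y\rangle\le\|\Delta_y\|^2+1\le19/\eta^2$. Summing over $y$ gives
$$\|\rho\|^2-\|\rho^*\|^2\le2\langle\rho,\rho-\rho^*\rangle\le95kM/\eta^2.$$
Therefore $\|\rho\|^2\le k\eta^2M^2+96kM/\eta^2\le\theta^2M^2$, where $\theta=\sqrt{2k}\,\eta\le\varepsilon/6$.

It follows that $|\mathcal D_i|\ge n-\theta M\ge(1-2\theta)M$. By Proposition 8,
$$f(\mathcal D_i)\le\varphi_i+2\theta M\le(1+3\theta)A.$$
By (4), the number of points left after trimming is at least
$$\frac{1-2\theta}{1+3\theta}M-1\ge(1-5\theta)M-1\ge(1-\varepsilon)M.\qquad\square$$

## 7. LOWER BOUNDS IN ARBITRARY DIMENSION

We now show that the dimension must be restricted in Proposition 10, and that the exponent in Proposition 13 must depend on $\varepsilon$. We reduce from CLIQUE, as Kel'manov and Pyatkin [11] did for subset selection with squared distances. Unsquared distances and repeated points require an additional variance estimate.

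**Proposition 14.** *Consider geometric centers with $d$ part of the input, and fix $\delta\in(0,1)$. Unless P = NP, no polynomial algorithm guarantees value at least $M^*-N^{1-\delta}$. Unless FPT = W[1], the ratio $1-\varepsilon$ cannot be reached in time bounded by a computable function of $\varepsilon$ times a fixed polynomial in the input size.*

*Proof.* Deciding whether a graph has a clique of size $q$ is NP-hard, and is W[1]-hard with parameter $q$ [12]. Take $k$ disjoint copies of the graph, with $n$ vertices in total. We may assume $20\le q\le n$.

For a vertex $v$, let $y_v$ be its edge-incidence vector, padded with $n-\deg v$ ones in coordinates used by no other vertex. Then $\|y_v\|^2=n$. For $u\ne v$, the product $\langle y_u,y_v\rangle$ is 1 if $u$ and $v$ are adjacent, and 0 otherwise. Let $\mathcal Y$ contain $L$ copies of each $y_v$, so that $N=nL$.

Let $\mathcal C$ be a cluster of exactly $qL$ points, with centroid $c$. Let $w_v\le1/q$ be the fraction of $\mathcal C$ formed by copies of $y_v$. Expectations below refer to the distribution $w$. Put
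$$h_v=\frac{\langle y_v,c\rangle}n\ge0,\qquad\beta=\frac1q+\frac1n\Big(1-\frac1q\Big)\le\frac1{10}.$$
Then
$$\beta-h_v=\Big(1-\frac1n\Big)\Big(\frac1q-w_v\Big)+\frac1n\sum_{u\ne v,\ u\not\sim v}w_u\ge0.\tag{5}$$

Let $t=\mathbb E(\beta-h)$ and $X_v=\|y_v-c\|^2/n=1-2h_v+\mathbb Eh$. We have
$$\mu:=\mathbb EX=1-\beta+t\in[0.9,1],\qquad\operatorname{Var}X\le4\,\mathbb E(\beta-h)^2\le4\beta t.$$
For $x\ge0$, we have $\sqrt x\ge1+\frac12(x-1)-\frac12(x-1)^2$. Taking $x=X/\mu$ gives
$$\frac{f(\mathcal C)}{qL\sqrt n}=\mathbb E\sqrt X\ge\sqrt\mu-\frac{2\beta t}{\mu^{3/2}}\ge\sqrt{1-\beta}+\frac t4.\tag{6}$$
The last step uses $\sqrt\mu\ge\sqrt{1-\beta}+t/2$ and $2\beta/\mu^{3/2}<1/4$.

Put $A_0=qL\sqrt{n(1-\beta)}$ and $g=qL\sqrt n/(2n^5)$. Choose a rational $A\in[A_0+g/4,\ A_0+g/2]$ of polynomial length. If distinct points are required, move each point by a rational vector of length at most $g/(16qL)$. This changes the scatter of any cluster of at most $qL$ points by at most $g/8$. Scatters in the next two paragraphs are measured before this perturbation.

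Suppose that there is a $q$-clique. For the cluster of all copies of its vertices, $h_v=\beta$ on the support of $w$, so the scatter equals $A_0$. The $k$ copies of the graph then give $M^*\ge qL$.

Suppose that there is no $q$-clique. The $q-1$ largest weights sum to at most $1-1/q$, so each of the $q$ largest is at least $1/(qn)\ge n^{-2}$. Two of the corresponding vertices are non-adjacent, so (5) gives $t\ge2n^{-5}$. By (6), every cluster of $qL$ points has scatter at least $A_0+g$ and is infeasible. By monotonicity, so are all larger clusters. A feasible cluster of $qL-s$ points has scatter at most $A_0+5g/8$. Extend it to $qL$ points. By Proposition 8, each added point raises the scatter by at most $2\sqrt{2n}<3\sqrt n$. Hence $3\sqrt n\,s\ge3g/8$, and
$$M^*\le qL-\frac{qL}{16n^5}<qL-\frac L{n^5}.$$

For $L=n^{\lceil6/\delta\rceil}$, we have $N^{1-\delta}\le nL^{1-\delta}\le L/n^5$. So absolute error $N^{1-\delta}$ distinguishes the two cases. For $L=1$, the cases are $M^*\ge q$ and $M^*\le q-1$, and the ratio $1-1/(2q)$ distinguishes them. □

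Theorem 2 follows from Propositions 5–7, 10 and 12–14.

## 8. CONCLUSION

In every case covered by [1], the ratio 1/2 can be replaced by absolute error one, the least possible unless P = NP. This holds for any fixed number of clusters, and for geometric centers in any fixed dimension. For geometric centers in unbounded dimension, an approximation scheme exists, but absolute error $N^{1-\delta}$ is NP-hard to achieve.

The remaining questions concern running time. For fixed centers, error one is reached in linear time. In the other two cases, our error-one algorithms are slower than the algorithms of [1]. Within the time bounds of [1] we obtain only the ratio $1-\varepsilon$, with randomization in Proposition 7 and with large constants in Proposition 12. We do not know whether error one is attainable within those bounds.

## REFERENCES

[1] V. Khandeev and S. Neshchadim, "Fast approximation algorithms for some maximin clustering problems," *Yugoslav Journal of Operations Research*, vol. 34, no. 2, pp. 337–353, 2024.

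[2] V. Khandeev and S. Neshchadim, "Max-min problems of searching for two disjoint subsets," *Lecture Notes in Computer Science*, vol. 13078, pp. 231–245, 2021.

[3] A. Kel'manov, A. Pyatkin, and V. Khandeev, "On the complexity of some max-min clustering problems," *Proceedings of the Steklov Institute of Mathematics*, vol. 309, suppl. 1, pp. S65–S73, 2020.

[4] V. Khandeev and S. Neshchadim, "Approximate algorithms for some maximin clustering problems," *Communications in Computer and Information Science*, vol. 1661, pp. 89–103, 2022.

[5] V. Khandeev and S. Neshchadim, "Constant-factor approximation algorithms for some maximin multi-clustering problems," *Lecture Notes in Computer Science*, vol. 13930, pp. 85–100, 2023.

[6] V. Khandeev and S. Neshchadim, "Pseudo-polynomial algorithms for some problems of searching for the largest subsets," *Communications in Computer and Information Science*, vol. 2239, pp. 319–333, 2024.

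[7] E. Zemel, "An O(n) algorithm for the linear multiple choice knapsack problem and related problems," *Information Processing Letters*, vol. 18, no. 3, pp. 123–128, 1984.

[8] D. Shmoys and É. Tardos, "An approximation algorithm for the generalized assignment problem," *Mathematical Programming*, vol. 62, pp. 461–474, 1993.

[9] O. Ibarra and C. Kim, "Fast approximation algorithms for the knapsack and sum of subset problems," *Journal of the ACM*, vol. 22, no. 4, pp. 463–468, 1975.

[10] M. Inaba, N. Katoh, and H. Imai, "Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering," *Proceedings of the 10th Annual Symposium on Computational Geometry*, pp. 332–339, 1994.

[11] A. Kel'manov and A. Pyatkin, "NP-completeness of some problems of choosing a vector subset," *Journal of Applied and Industrial Mathematics*, vol. 5, no. 3, pp. 352–357, 2011.

[12] R. Downey and M. Fellows, "Fixed-parameter tractability and completeness II: On completeness for W[1]," *Theoretical Computer Science*, vol. 141, pp. 109–131, 1995.
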